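\documentclass[preprint,1p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\HomNC}{\textnormal{\textsc{HomNC}}}

\begin{document}

\begin{frontmatter}

\title{Homogeneous Network Caching is Fixed-Parameter Tractable Parameterized by the Exchange Determinant}
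\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In homogeneous network caching (\HomNC{}), unit-size contents are placed in capacitated caches so as to maximize the weighted hit rate of the users. Pint\'er and Stangl proved that the problem is fixed-parameter tractable in the number $C$ of caches. We replace $C$ by a parameter that can stay bounded on arbitrarily large networks. An \emph{exchange} is the difference of two placements of one content that are the only optimal ones for some user weights and cache prices. The \emph{exchange determinant} $\Delta$ is the largest absolute subdeterminant of the matrix of all exchanges. Always $\Delta\le C^{C/2}$, while $\Delta=1$ on paths and on networks with laminar user neighborhoods. We solve \HomNC{} deterministically, with all numbers in binary, in time $f(\Delta)|I|^{O(1)}$ for a triple-exponential function $f$. The proof characterizes connected networks of bounded $\Delta$ by a tree layout with boundedly many exceptional caches, and optimizes over such a layout by minimum-cost flows. In particular, \HomNC{} is fixed-parameter tractable in the number of caches that distinguish two users with crossing neighborhoods. Two natural relaxations of the layout make the problem NP-hard and W[1]-hard, respectively.
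\end{abstract}

\end{frontmatter}

\section{Introduction}

A caching network keeps copies of contents near the users who are expected to request them. When users reach several caches, the placement decisions of different caches interact, and finding the best placement is NP-hard \cite{shanmugam}. The difficulty depends on how the access sets overlap. Hierarchical systems, for example, can be optimized by minimum-cost flow however many caches they have \cite{korupolu}.

This paper concerns the homogeneous problem \HomNC{}, in which every content occupies one slot. Capacities, user weights and request distributions are arbitrary, and a request is served when some cache adjacent to the user holds the content.

Ganian, Mc Inerney and Tsigkari \cite{ganian} began the parameterized study of \HomNC{} and left open a family of equivalent cases, including the number $C$ of caches, the number $U$ of users and the vertex-cover number $\vc(G)$ of the network. Pint\'er and Stangl \cite{pinter} settled the family by an $n$-fold integer program that can be solved in time $f(C)|I|^{O(1)}$. In each of these cases only boundedly many caches remain once caches with the same users are merged.

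We show that the number of caches need not be bounded. Give a single content a nonnegative weight at every user, and give every cache a price. If exactly two placements maximize the weight served minus the price paid, we call the difference of their incidence vectors an \emph{exchange}. The \emph{exchange determinant} $\Delta(G)$ is the largest absolute subdeterminant of the matrix of all exchanges. It depends only on the network. The exchanges form a demand type in the sense of Baldwin and Klemperer \cite{baldwin}, and $\Delta(G)=1$ is the unimodularity condition of equilibrium theory for indivisible goods \cite{danilov,baldwin}.

\begin{theorem}[Main theorem]\label{thm:main}
There is a deterministic algorithm that solves \HomNC{} in time $f(\Delta(G))|I|^{O(1)}$, where $f$ is computable and $|I|$ is the length of the input in binary encoding. The algorithm does not need to know $\Delta(G)$.
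\end{theorem}

Hadamard's inequality gives $\Delta(G)\le C^{C/2}$, so Theorem~\ref{thm:main} contains the main theorem of \cite{pinter}. The extension is strict: there are twin-free networks with $\Delta(G)=1$ and with unbounded $C$, $U$, $\vc(G)$ and treewidth. The gain is in the parameter only. Our function $f$ is triple exponential, and we do not claim a better dependence on $C$.

The proof rests on \emph{layouts}. A layout arranges all but $k$ exceptional caches as the edges of a tree, with a hierarchy of users at each vertex. The exceptional caches may overlap arbitrarily among themselves, but each connected group of them is attached along a single chain of one hierarchy. For a connected network we find, in polynomial time, a layout with $k$ bounded in terms of $\Delta(G)$. Given the layout, changes in the exceptional caches become arcs at no more than $k$ nodes of a flow network. This yields improving steps of bounded size and a fixed-parameter way to find them.

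Earlier methods do not appear to reach this result. The program of \cite{pinter} has one global row per cache, and recent faster algorithms for programs with few rows \cite{chen,jansen} still have running times exponential in the number of rows. Polynomial solvability of integer programs with bounded subdeterminants is open (see \cite{fiorini}), and $\Delta(G)$ in any case bounds the exchanges, not a constraint matrix. Nor is it enough to delete a few caches so that $\Delta=1$: the problem is NP-hard when one deletion suffices (Proposition~\ref{prop:limits}).

Several ingredients have known origins. The flow model for one hierarchy follows Korupolu, Plaxton and Rajaraman \cite{korupolu}. We use the Steinitz lemma as in \cite{eisenbrandweismantel}, and we guess the number of changes of each type as in work on exact matroid problems \cite{erw}. Lemmas~\ref{lem:functionals} and~\ref{lem:detours} adapt the spanning-clique analysis of Paat, Stallknecht, Walsh and Xu \cite[Propositions~2.3 and~3.1]{paat}.

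One consequence can be stated without determinants. Two users \emph{cross} if their neighborhoods intersect and neither contains the other. A cache is \emph{contested} if it is adjacent to exactly one user of some crossing pair. Let $\xi\le C$ be the number of contested caches.

\begin{corollary}\label{cor:intro}
\HomNC{} can be solved in time $2^{(\xi+1)^{O(\xi)}}|I|^{O(1)}$. It can be solved in polynomial time on forests in which every cache has at most two neighbors of degree greater than one.
\end{corollary}

Section~\ref{sec:definitions} defines exchanges and layouts and lists the external tools. Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main}. Section~\ref{sec:consequences} shows that small layouts in turn bound $\Delta(G)$, and proves Corollary~\ref{cor:intro} and the hardness results. Section~\ref{sec:conclusion} closes with an open question.

\section{Definitions}\label{sec:definitions}

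An instance of \HomNC{} has a bipartite network $G$ between caches $\Ccal$ and users $\Ucal$, a catalog $\Scal$, capacities $\kappa\in\Z_{\ge0}^{\Ccal}$, rational weights $w(u)\ge0$, rational request probabilities $p_{u,s}$, and a target value. Put $C=|\Ccal|$. We assume $\Ccal,\Scal\ne\emptyset$ and discard users without neighbors. A \emph{pattern} is a set $P\subseteq\Ccal$, with incidence vector $\chi_P$. For $\alpha\in\Q_{\ge0}^{\Ucal}$ let
\[
 v_\alpha(P)=\sum_{u:\,N(u)\cap P\ne\emptyset}\alpha_u .
\]
Write $v_s$ for the function with $\alpha_u=w(u)p_{u,s}$. An allocation gives each content $s$ a pattern $P_s$, subject to $\sum_s\chi_{P_s}\le\kappa$, and has value $\sum_s v_s(P_s)$. The question is whether the target can be reached; we compute an optimal allocation. After clearing denominators, all $w(u)p_{u,s}$ are integers of polynomial length. We truncate capacities at $|\Scal|$. Since each $v_s$ is monotone, we may then require $\sum_s\chi_{P_s}=\kappa$.

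The \emph{overlap graph} $H$ has vertex set $\Ccal$, and two caches are adjacent if they have a common user. A nonempty set $W\subseteq\Ccal$ is \emph{connected} if $H[W]$ is. A set family is \emph{laminar} if any two members are nested or disjoint. Unit vectors are written $e_c$.

\paragraph{Exchanges}
The vector $\chi_{P'}-\chi_P$ is an \emph{exchange} of $G$ if $P\ne P'$ are the only maximizers of
\[
 W\longmapsto v_\alpha(W)-\sum_{c\in W}\pi_c
\]
for some $\alpha\in\Q_{\ge0}^{\Ucal}$ and $\pi\in\Q^{\Ccal}$. Let $\Delta=\Delta(G)$ be the largest absolute determinant of a square submatrix of the matrix whose columns are the exchanges. (In \cite{ganian} this letter denotes the maximum degree.) Exchanges are closed under negation and include the unit vectors. Deleting caches does not increase $\Delta$, because a deleted cache can be simulated by a prohibitive price.

\paragraph{Layouts}
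Let $X\subseteq\Ccal$, $Y=\Ccal\setminus X$ and $N_Y(u)=N(u)\cap Y$. A user is \emph{inner} if $N_Y(u)=\emptyset$ and \emph{outer} otherwise. The \emph{clusters} are the classes of the finest partition of $X$ in which the neighborhood of every inner user lies in one class. A user \emph{meets} a set if its neighborhood does.

Let $T$ be a tree whose edge set is $Y$, and let $\delta(t)$ be the set of edges at the vertex $t$. Let $\tau$ map the outer users to $V(T)$. We call $(X,T,\tau)$ a \emph{layout of order $|X|$} if the following hold for all outer users $u,u'$.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $N_Y(u)\subseteq\delta(\tau(u))$.
\item If $\tau(u)=\tau(u')$ and the sets $N_Y(u),N_Y(u')$ are distinct and intersect, then one of $N(u),N(u')$ contains the other.
\item If $u$ and $u'$ meet the same cluster, then $\tau(u)=\tau(u')$ and $N_Y(u)\cap N_Y(u')\ne\emptyset$.
\end{enumerate}
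Every network has a trivial layout with $X=\Ccal$ and a one-vertex tree.

Given a tree $T$ with edge set $Y$, fix a proper coloring $\varepsilon:V(T)\to\{1,-1\}$. The \emph{boundary} of $g\in\Z^{\Ccal}$ is
\[
 \partial g(t)=\varepsilon(t)\sum_{c\in\delta(t)}g(c)\qquad(t\in V(T)).
\]
On $\Z^Y$ this is the incidence map of an oriented tree. It is therefore a bijection from $\Z^Y$ to the integer vectors on $V(T)$ with sum zero.

\paragraph{External tools}
Integer minimum-cost flow with lower and upper arc bounds is solvable in polynomial time \cite{schrijver}. We also use flow decomposition. Let $\phi,\phi'$ be integer flows whose difference is a circulation. Then $\phi'-\phi$ is a sum of signed incidence vectors of simple cycles, each agreeing in sign with $\phi'-\phi$. If $q$ is the sum of some of these cycles, then $\phi+q$ and $\phi'-q$ lie between $\phi$ and $\phi'$ on every arc. Hence every separable concave profit function $\val$ satisfies
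\begin{equation}\label{eq:concave}
 \val(\phi+q)+\val(\phi'-q)\ge\val(\phi)+\val(\phi').
\end{equation}

\begin{theorem}[Steinitz lemma \cite{grinberg}]\label{thm:steinitz}
Finitely many vectors in $[-B,B]^k$ with sum zero can be ordered so that all partial sums lie in $[-kB,kB]^k$.
\end{theorem}

\begin{theorem}[Universal sets \cite{naor}]\label{thm:universal}
For $1\le q\le n$, one can construct deterministically in time $2^{O(q)}n^{O(1)}$ a family of subsets of $[n]$ whose intersections with any $q$-element set $J\subseteq[n]$ include all subsets of $J$.
\end{theorem}

\section{The main theorem: FPT by the exchange determinant}\label{sec:main}

Theorem~\ref{thm:main} follows from two independent results.

\begin{theorem}\label{thm:algorithm}
Given a layout of order $k$, \HomNC{} can be solved deterministically in time $2^{(k+1)^{O(k)}}|I|^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:structure}
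Given a connected network, one can compute in polynomial time a layout of order at most $20\Delta^3(12\Delta^3)^{2\Delta}$.
\end{theorem}

\subsection{Optimizing over a layout}\label{sec:algorithm}

Fix a layout $(X,T,\tau)$ of order $k$. For a cluster $Q$, let $\tau(Q)$ be the common vertex of the outer users meeting $Q$, or any fixed vertex if there are none. Put $\tau(x)=\tau(Q)$ for $x\in Q$.

We first describe how one content passes from a pattern $R\subseteq X$ to a pattern $R'\subseteq X$. Let $Q$ be a cluster that intersects $R\triangle R'$. By (L2) and (L3), the sets $N_Y(u)$ of the outer users meeting $Q\cap(R\triangle R')$ form a chain. Let $A_Q$ be its smallest member, or $\emptyset$ if there is no such user. Unite the sets $Q\cap(R\triangle R')$ that have the same pair $(\tau(Q),A_Q)$. We call the resulting sets \emph{moves}. They partition $R\triangle R'$, and distinct moves $M$ have distinct pairs $(\tau(M),A_M)$. With one binary variable $z_M$ per move, put
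\[
 R^z=R\mathbin{\triangle}\bigcup\{M:z_M=1\}.
\]

Each cache in $Y$ also has a binary variable, indicating whether it stores the content. The variables \emph{at $t$} are those of the edges in $\delta(t)$ and of the moves with $\tau(M)=t$. A function of the variables is \emph{laminar} if it is an affine function plus
\begin{equation}\label{eq:laminar}
 \sum_{t\in V(T)}\ \sum_{L\in\Lcal_t}\beta_{t,L}\min\Bigl\{1,\sum_{\zeta\in L}\zeta\Bigr\},
\end{equation}
where $\beta_{t,L}\ge0$ and $\Lcal_t$ is a laminar family of nonempty sets of variables at $t$.

\begin{lemma}\label{lem:moves}
For every $\alpha\ge0$ one can choose $\hat z_M\in\{z_M,1-z_M\}$ for each move so that $v_\alpha(P\cup R^z)$, for $P\subseteq Y$, is a laminar function of $(\chi_P,\hat z)$. The representation can be computed in polynomial time.
\end{lemma}

\begin{proof}
Give each user $u$ a clause $\Lambda(u)$, viewed as a set of literals. It contains the variables of $N_Y(u)$, the literal $z_M$ if $u$ meets $M\cap R'$, and the literal $1-z_M$ if $u$ meets $M\cap R$. The user is served exactly when it meets $R\cap R'$ or its clause is true. An inner user meets at most one move, so its contribution is affine. An outer user that meets $R\cap R'$, or has two complementary literals, contributes a constant. Call the other outer users \emph{live}.

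The \emph{position} of an outer user is $(\tau(u),N_Y(u))$. For outer users $u,u'$, the definition of moves and (L2) give:
\begin{enumerate}[label=(\roman*)]
\item if $u$ meets $M$, then $\tau(u)=\tau(M)$ and $\emptyset\ne A_M\subseteq N_Y(u)$;
\item if $\tau(u)=\tau(u')$ and $N_Y(u)\subsetneq N_Y(u')$, then $\Lambda(u)\subseteq\Lambda(u')$.
\end{enumerate}
Let $M$ be a move with $A_M\ne\emptyset$. At least one literal of $M$ occurs in the clause of a user, live or not, at position $(\tau(M),A_M)$. Say that $u$ is \emph{above} $M$ if $\tau(u)=\tau(M)$ and $N_Y(u)\supsetneq A_M$. By (ii), such a user has every literal of $M$ that occurs at this position. So if some live user is above $M$, exactly one literal of $M$ occurs at the position, and every live user above $M$ has this literal and not its complement.

It follows that the live clauses at a position $(t,A)$ have the forms $\Lambda$, $\Lambda\vee z_M$ and $\Lambda\vee(1-z_M)$. Here $\Lambda$ depends only on the position, and $M$ is the move with $(\tau(M),A_M)=(t,A)$, if there is one. Suppose that the last two forms both occur. Then no live user is above $M$. As $0$--$1$ functions,
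\[
 (\Lambda\vee z_M)+(\Lambda\vee(1-z_M))=1+\Lambda .
\]
We use this identity to eliminate the form with the smaller total weight; all weights stay nonnegative. Afterwards each move occurs in the remaining clauses with at most one sign, which defines $\hat z_M$.

It remains to check laminarity at a vertex $t$. Clauses at the same position are now nested. For positions $(t,A)$ and $(t,A')$ with $A\subsetneq A'$, nesting follows from (ii), since each new clause is the intersection of two old clauses at its position. If $A\cap A'=\emptyset$, the clauses share no variable, by (i). Condition (L2) leaves no other case.
\end{proof}

A \emph{profile} $\Rb=(R_s)_{s\in\Scal}$ gives each content a pattern $R_s\subseteq X$. It is \emph{admissible} if every $x\in X$ lies in exactly $\kappa(x)$ of these patterns. In that case, let $\Phi(\Rb)$ be the best value of an allocation with $P_s\cap X=R_s$ for all $s$. Put $d(\Rb,\Rb')=\sum_s|R_s\triangle R'_s|$.

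For two profiles we build a flow network $D(\Rb,\Rb')$. It has a \emph{hub} $h_t$ for each $t\in V(T)$, shared by all contents. For each content $s$, apply Lemma~\ref{lem:moves} to $v_s,R_s,R'_s$, add to each $\Lcal_t$ the missing singletons of variables at $t$ with weight zero, and create the following nodes and arcs.
\begin{itemize}
\item Each $L\in\Lcal_t$ gives a node $(s,t,L)$. It is joined to the node of its parent in $\Lcal_t$, or to $h_t$ if $L$ is maximal. The arc points away from the hub if $\varepsilon(t)=1$ and toward it otherwise. Its profit for flow $m\ge0$ is $\beta_{t,L}\min\{1,m\}$.
\item Each edge $c=tt'$ of $T$ with $\varepsilon(t)=1$ gives a unit-capacity arc from $(s,t,\{c\})$ to $(s,t',\{c\})$.
\item Each move $M$ gives a unit-capacity \emph{move arc} between $(s,t,\{\hat z_M\})$ and $h_t$, where $t=\tau(M)$. It points toward the hub if $\varepsilon(t)=1$ and away from it otherwise.
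\end{itemize}
The unit-capacity arcs represent the variables and carry the affine part of the objective. Flow is conserved at all nodes other than hubs, so the arc of $L$ carries the sum of the variables in $L$. Thus integer flows correspond bijectively to assignments of all variables. Including the constant terms, the profit of a flow is $\sum_sv_s(P_s)$ for the resulting patterns $P_s$.

Flow on a move arc leaves and re-enters the same hub, so the net outflow of $h_t$ is $\partial(\sum_s\chi_{P_s})(t)$. We require it to be $\partial\kappa(t)$. Since $\partial$ is injective on $\Z^Y$, this says exactly that every $c\in Y$ stores $\kappa(c)$ contents. Each concave profit can be modeled by two parallel arcs, so an optimal flow can be found in polynomial time. In particular, $D(\Rb,\Rb)$ computes $\Phi(\Rb)$. This settles $k=0$. From now on let $k\ge1$ and
\[
 \rho=2k(4k+1)^k .
\]
The \emph{load} of a move $M$ of content $s$ is $\chi_{M\cap R'_s}-\chi_{M\cap R_s}\in\{-1,0,1\}^X$.

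\begin{lemma}\label{lem:split}
Let $\Rb,\Rb'$ be admissible with $d(\Rb,\Rb')>\rho$. There are admissible profiles $\Rb^1,\Rb^2\ne\Rb$ such that
\begin{align*}
 d(\Rb,\Rb^1)+d(\Rb,\Rb^2)&=d(\Rb,\Rb'),\\
 \Phi(\Rb^1)+\Phi(\Rb^2)&\ge\Phi(\Rb)+\Phi(\Rb').
\end{align*}
\end{lemma}

\begin{proof}
Optimal allocations for $\Rb$ and $\Rb'$ give flows $\phi$ and $\phi'$ in $D(\Rb,\Rb')$, with all $z_M=0$ and all $z_M=1$, respectively. Decompose $\phi'-\phi$ into simple cycles as in Section~\ref{sec:definitions}. Every move arc lies on exactly one cycle. The arcs of all moves containing a given $x\in X$ are incident with the hub $h_{\tau(x)}$, so a cycle contains at most two of them. Hence the moves on one cycle have total size at most $2k$ and total load in $[-2,2]^X$.

More than $(4k+1)^k$ cycles therefore contain move arcs. Their loads sum to zero, because both profiles are admissible. Order them by Theorem~\ref{thm:steinitz}. Two nonempty prefixes have the same sum, so a nonempty proper subfamily has total load zero. Let $q$ be the sum of its cycles. The flow $\phi+q$ performs exactly the moves on these cycles, and $\phi'-q$ performs exactly the other moves. Their profiles are admissible, and \eqref{eq:concave} gives the inequality.
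\end{proof}

\begin{lemma}\label{lem:step}
Given an admissible $\Rb$, one can find in time $2^{(k+1)^{O(k)}}|I|^{O(1)}$ an admissible $\Rb^+$ such that $\Phi(\Rb^+)\ge\Phi(\Rb^*)$ for every admissible $\Rb^*$ with $d(\Rb,\Rb^*)\le\rho$.
\end{lemma}

\begin{proof}
View profiles as subsets of $X\times\Scal$, and construct the family of Theorem~\ref{thm:universal} with $q=k\min\{\rho,|\Scal|\}$. For each member $\Rb'$, admissible or not, build $D(\Rb,\Rb')$. The \emph{type} of a move records its load and whether $\hat z_M=z_M$. There are at most $2\cdot3^k$ types. Try all ways to prescribe, for each type, how many of its moves have $z_M=1$, using numbers at most $\rho$ and requiring total load zero.

The load determines the set $M$. So all move arcs of one type meet the same hub in the same direction, and the prescription fixes their total flow. We impose it by routing these arcs through a new node, joined to the hub by an arc with equal lower and upper bounds. Every feasible flow then gives a feasible allocation of the same value. Let $\Rb^+$ be the profile of the best flow over all trials.

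If $d(\Rb,\Rb^*)\le\rho$, then $R^*_s\ne R_s$ for at most $\rho$ contents, and some $\Rb'$ in the family agrees with $\Rb^*$ on all of them. Performing all moves of these contents, and no others, gives $\Rb^*$ with at most $\rho$ moves. Thus one trial has a feasible flow of value $\Phi(\Rb^*)$. The number of trials is at most $2^{O(k\rho)}(\rho+1)^{2\cdot3^k}|I|^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Start with any admissible profile, and apply Lemma~\ref{lem:step} until the value stops increasing. Suppose the current profile $\Rb$ falls short of the optimum by $\gamma>0$. Among admissible $\Rb^*\ne\Rb$, choose one that maximizes
\[
 \frac{\Phi(\Rb^*)-\Phi(\Rb)}{d(\Rb,\Rb^*)},
\]
and subject to this is closest to $\Rb$. The ratio is at least $\gamma/(k|\Scal|)$. Moreover $d(\Rb,\Rb^*)\le\rho$, since otherwise one of the two profiles from Lemma~\ref{lem:split} would be closer and have no smaller ratio. So each step gains at least $\gamma/(k|\Scal|)$. Values are integers of polynomial length, and the optimum is reached after polynomially many steps.
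\end{proof}

\subsection{Finding a layout}

All lower bounds on $\Delta$ will come from one kind of exchange. A tree $F$ whose \emph{vertex} set $W$ consists of caches is \emph{witnessed} if every edge $cc'$ of $F$ has a user $u$ with $N(u)\cap W=\{c,c'\}$. Every induced tree of $H$ is witnessed. An \emph{alternating vector} of $F$ is $1$ on one color class of $F$, $-1$ on the other, and $0$ outside $W$.

\begin{lemma}\label{lem:witness}
The alternating vectors of a witnessed tree are exchanges.
\end{lemma}

\begin{proof}
Give weight $2$ to one witness of each edge and weight $0$ to all other users. Give $c\in W$ the price $\deg_F(c)$, and give the other caches prohibitive prices. The net value of $P\subseteq W$ is the number of edges of $F$ with exactly one end in $P$. Its only maximizers are the two color classes.
\end{proof}

A nonempty set $Y\subseteq\Ccal$ is \emph{tame} if there is a tree $T$ with edge set $Y$ such that $H[Y]$ is the line graph of $T$ and, for each $t\in V(T)$, the sets $N(u)\cap\delta(t)$ form a laminar family. In that case every $N_Y(u)$ is contained in some $\delta(t)$, because pairwise incident edges of a tree have a common vertex.

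\begin{lemma}\label{lem:hitting}
One can find in polynomial time a set $X_0$ of at most $2\Delta$ caches such that every connected set disjoint from $X_0$ is tame.
\end{lemma}

\begin{proof}
An \emph{obstruction} is a set $O$ of caches of one of the following five kinds. For each we list exchanges supported in $O$, obtained from Lemma~\ref{lem:witness}, with a subdeterminant of absolute value at least $\max\{2,|O|/2\}$.
\begin{itemize}
\item A triangle $\{a,b,c\}$ of $H$ that one user meets in $\{a,b\}$ and another in $\{b,c\}$. On rows $a,c$, the vectors $e_a-e_b+e_c$ and $e_a-e_c$ have determinant $\pm2$.
\item An induced claw. On the rows of its leaves, the three paths between leaves give determinant $\pm2$.
\item An induced diamond $\{a,b,b',c\}$ with $a,c$ nonadjacent. On rows $a,c,b'$, the vectors $e_a-e_b+e_c$, $e_a-e_{b'}$ and $e_c-e_{b'}$ have determinant $\pm2$.
\item An induced cycle of even length $n$. Up to signs, the $n$ paths omitting one vertex give the all-ones matrix minus the identity, with determinant $\pm(n-1)$.
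\item An induced cycle $c_1\dots c_n$ of odd length $n\ge5$. The path $c_ic_{i+1}\dots c_{i-1}$ through all its vertices is witnessed. Let $g_i$ be its alternating vector with $g_i(c_i)=1$. Then $g_i+g_{i+1}=2e_{c_i}$, so the determinant is $\pm2^{n-1}$.
\end{itemize}
Obstructions can be found in polynomial time. Let $X_0$ be the union of a maximal family of disjoint ones, with absolute determinants $d_i\ge2$. The matrices combine block-diagonally, so $|X_0|\le2\sum_id_i\le2\prod_id_i\le2\Delta$.

Let $W$ be connected and disjoint from $X_0$. Every cycle of $H[W]$ spans a clique. Indeed, a shortest counterexample would be induced, or a chord would split it into two cliques and yield a diamond. Thus all blocks of $H[W]$ are cliques, and since there is no claw, each cache is in at most two blocks. Take the blocks as vertices and let each cache join its two blocks, or its only block and a new leaf. This is a tree with line graph $H[W]$. A failure of laminarity would give an obstruction of the first kind.
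\end{proof}

Deleting $X_0$ may disconnect the network, and a tame set need not satisfy (L2) and (L3) with respect to its complement. We deal with the second issue first. In Lemmas~\ref{lem:functionals}--\ref{lem:prune}, $Y$ is tame with tree $T$, and we put $X=\Ccal\setminus Y$ and $k=|X|$. The edges of the $y$--$y'$ path of $T$ induce a path in $H$. They therefore support an exchange with boundary $e_y-e_{y'}$, which we call a \emph{path exchange}. For $V\subseteq V(T)$ write $\partial g(V)=\sum_{t\in V}\partial g(t)$.

\begin{lemma}\label{lem:functionals}
Let $V_1,\dots,V_r\subseteq V(T)$ be disjoint, and let $x_1,\dots,x_m\in X$ be distinct. Evaluating the functionals $g\mapsto\partial g(V_i)$ and $g\mapsto g(x_j)$ on any $r+m$ exchanges gives a matrix of absolute determinant at most $\Delta$.
\end{lemma}

\begin{proof}
Let $V_0=V(T)\setminus(V_1\cup\dots\cup V_r)$. If one of $V_0,\dots,V_r$ is empty, the determinant is zero. Otherwise choose $t_i\in V_i$ for $0\le i\le r$. Extend the given functionals by $\partial g(t)$ for $t\notin\{t_0,\dots,t_r\}$ and by $g(x)$ for the other $x\in X$. Together they define a linear bijection $\Z^{\Ccal}\to\Z^C$. Extend the given exchanges by the path exchanges with boundary $e_t-e_{t_i}$ for $0\le i\le r$ and $t\in V_i\setminus\{t_i\}$, and by $e_x$ for the other $x\in X$. In the new coordinates, these are the unit vectors of the added functionals. So, up to sign, our determinant equals that of a $C\times C$ matrix of exchanges.
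\end{proof}

A \emph{detour with ends $y\ne y'$} is an exchange $g$ with $\partial g(y)\ne0\ne\partial g(y')$ whose support is not the edge set of the $y$--$y'$ path of $T$.

\begin{lemma}\label{lem:detours}
Let $g_1,\dots,g_n$ be detours such that $\partial g_i$ vanishes at the ends $y_j,y'_j$ of $g_j$ whenever $i<j$. Then the supports of $\partial g_1,\dots,\partial g_n$ together contain at most $4(k+3)\Delta^3$ vertices.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:functionals}, the positive entries of $\partial g_j$ sum to at most $\Delta$. Hence $\partial g_j$ has at most $2\Delta$ nonzero entries. The pairs of ends are disjoint, and $\partial g_j$ is nonzero on at most $2\Delta-2$ earlier pairs. Greedy coloring gives a set $J$ of at least $n/(2\Delta)$ indices such that $\partial g_j$ vanishes at $y_i,y'_i$ for all distinct $i,j\in J$. It suffices to prove $|J|\le(k+3)\Delta$.

Let $J_1$ consist of the $j\in J$ with $\{\partial g_j(y_j),\partial g_j(y'_j)\}\ne\{1,-1\}$. For each of them, some $V_j\subseteq\{y_j,y'_j\}$ has $|\partial g_j(V_j)|\ge2$. These sets give a diagonal matrix in Lemma~\ref{lem:functionals}, so $|J_1|\le\log_2\Delta\le\Delta$.

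Let $J_2=J\setminus J_1$, and let $V^*$ be the set of vertices that are not ends of any $g_j$ with $j\in J$. Let $\psi$ be a functional $g\mapsto g(x)$ with $x\in X$, or $g\mapsto\partial g(V)$ with $V\subseteq V^*$. We claim that $\psi(g_j)\ne0$ for at most $\Delta$ indices $j\in J_2$. Renumber these indices $1,\dots,m$. After negating exchanges and swapping ends, we have $\psi(g_j)\ge1$, $\partial g_j(y_j)=1$ and $\partial g_j(y'_j)=-1$. Apply Lemma~\ref{lem:functionals} to $\psi$ and the sets $\{y_j,y'_{j+1}\}$ for $j<m$. The row of the $j$th set is $e_j-e_{j+1}$, so the absolute determinant is $\sum_j\psi(g_j)\ge m$. This proves the claim.

For $j\in J_2$, either $g_j$ is nonzero somewhere on $X$, or $\partial g_j$ is nonzero somewhere on $V^*$. Otherwise $g_j$ would be the path exchange between its ends. By the claim, at most $k\Delta$ indices are of the first kind. For an index of the second kind, a uniformly random $V\subseteq V^*$ has $\partial g_j(V)\ne0$ with probability at least $1/2$. So there are at most $2\Delta$ of those.
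\end{proof}

\begin{lemma}\label{lem:prune}
If $H$ is connected, one can compute in polynomial time a layout $(X',T',\tau)$ of order at most $5(k+3)\Delta^3$ in which $T'$ is a subtree of $T$.
\end{lemma}

\begin{proof}
If $|Y|=1$, the trivial layout suffices. Let $|Y|\ge2$. We maintain a set $Z\subseteq V(T)$, initially empty, and call the vertices outside $Z$ \emph{free}. Let $T'$ be a smallest subtree containing all free vertices, let $Y'$ be its edge set, and put $X'=\Ccal\setminus Y'$. Then $|X'|\le k+|Z|$. We show how to find either a layout with tree $T'$ or a detour $g$ with free ends. In the second case we add the support of $\partial g$ to $Z$ and repeat. There are at most $|V(T)|$ rounds, and Lemma~\ref{lem:detours} gives the bound.

If $Y'=\emptyset$, we take the trivial layout. Otherwise all leaves of $T'$ are free. Below, $\delta$ and $\partial$ refer to $T$, while inner users, outer users and clusters refer to $X'$. An edge of $T'$ is \emph{internal} if neither end is a leaf of $T$.

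\smallskip\noindent\emph{Step 1: internal edges separate $H$.}
Let $c$ be internal, and choose free vertices $y,y'$ in different components of $T-c$. The edge sets of these components are nonempty and connected in $H-c$. Suppose they lie in the same component of $H-c$. A shortest path in $H-c$ from $\delta(y)\setminus\{c\}$ to $\delta(y')\setminus\{c\}$ is induced, avoids $c$, and has exactly one cache in each of $\delta(y)$ and $\delta(y')$. It gives a detour. Suppose instead that they lie in different components and $H-c$ has a third one. That component contains a neighbor $x\notin Y$ of $c$. The $y$--$y'$ path of $T$ together with $x$ induces a tree in $H$, which again gives a detour.

We may thus assume that $H-c$ has exactly two components, one for each component of $T-c$. We call them the \emph{sides} of $c$. Every vertex of $T$ determines a side, and no user meets both sides.

\smallskip\noindent\emph{Step 2: the map $\tau$.}
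If $|N_{Y'}(u)|\ge2$, let $\tau(u)$ be the common vertex of these edges. Let $N_{Y'}(u)=\{c\}$. If $c$ is not internal, let $\tau(u)$ be its end that is not a leaf of $T$. If $c$ is internal, choose an end whose side contains $N(u)\setminus\{c\}$. Then (L1) holds, and $\tau(u)$ is never a leaf of $T$. Moreover, for every internal $c$:
\begin{equation}\label{eq:side}
 \text{$N(u)\setminus\{c\}$ and all clusters met by $u$ lie on the side of $\tau(u)$.}
\end{equation}
For $N(u)\setminus\{c\}$, this holds by choice if $N_{Y'}(u)=\{c\}$, and otherwise because $N(u)$ contains an edge at $\tau(u)$ other than $c$. It extends to clusters because they are connected in $H-c$.

\smallskip\noindent\emph{Step 3: extending a witnessed tree.}
Let $b\ne b'$ be edges of $T'$ at a vertex $t$. Let $F$ be a witnessed tree on $\{b,b'\}\cup W$, where $\emptyset\ne W\subseteq X'$ and $W$ lies on the side of $t$ for every internal edge. We claim that $F$ yields a detour with free ends.

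Walk in $T'$ from $t$ through $b$, and onward until a free vertex $y\ne t$ is reached. Append the edges after $b$ to $F$, as a path attached at $b$. Do the same through $b'$, reaching $y'$. If $b$ is not internal, nothing is appended at $b$, and $\delta(y)=\{b\}$. If $b$ is internal, the caches appended at $b$ and the set $\delta(y)\setminus\{b\}$ lie on one side of $b$, and all other vertices of the enlarged tree except $b$ lie on the other. The same holds for $b'$. Therefore the old witnesses meet no appended cache. A common user of the two ends of an appended edge misses $W$, and it meets the $y$--$y'$ path only in these two caches. So the enlarged tree is witnessed. It has exactly one cache in each of $\delta(y)$ and $\delta(y')$, and it contains $W$, which is disjoint from the path. This proves the claim.

\smallskip\noindent\emph{Step 4: condition (L2).}
Suppose $u,u'$ violate (L2). By tameness we may assume $N_{Y'}(u)\subsetneq N_{Y'}(u')$. Choose $x\in N(u)\setminus N(u')$, $b\in N_{Y'}(u)$ and $b'\in N_{Y'}(u')\setminus N(u)$. Then $x\in X'$, and the path $x,b,b'$ is witnessed by $u$ and $u'$. By \eqref{eq:side}, Step~3 applies.

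\smallskip\noindent\emph{Step 5: condition (L3).}
Let the outer users $u,u'$ meet the same cluster. By \eqref{eq:side}, no internal edge separates $\tau(u)$ from $\tau(u')$. Neither vertex is a leaf of $T$, so $\tau(u)=\tau(u')$. Suppose that $N_{Y'}(u)$ and $N_{Y'}(u')$ are disjoint, and choose $b$ in the first set and $b'$ in the second. Take a shortest sequence $x_1,\dots,x_m$ in the cluster such that $x_1\in N(u)$, $x_m\in N(u')$, and consecutive caches share an inner user. By minimality, $u$, $u'$ and these inner users witness the path $b,x_1,\dots,x_m,b'$. Again Step~3 applies.
\end{proof}

The last two lemmas allow us to reconnect tame sets across a deleted cache.

\begin{lemma}\label{lem:attach}
Let $H$ be connected, and let $(X,T,\tau)$ be a layout such that $Y=\Ccal\setminus X$ is empty or is tame with tree $T$. For every $x\in X$, one can find in polynomial time a tame set containing $Y\cup\{x\}$ whose tree has $x$ as a pendant edge.
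\end{lemma}

\begin{proof}
If $Y=\emptyset$, take $\{x\}$. Otherwise let $x_0,x_1,\dots,x_m=x$ be a shortest path in $H$ from $Y$ to $x$. By (L3), all outer users adjacent to $x_1$ have the same vertex $t$. Attach to $T$ at $t$ a path with edges $x_1,\dots,x_m$.

The caches $x_1,\dots,x_m$ induce a path in $H$, and only $x_1$ has neighbors in $Y$. These lie in $\delta(t)$ by (L1). To see that they fill $\delta(t)$, let $u$ be an outer user adjacent to $x_1$, and suppose $N_Y(u)\subsetneq\delta(t)$. Any two caches of $\delta(t)$ share a user, so laminarity gives a user $u'$ with $N_Y(u')=\delta(t)$. Then $\tau(u')=t$, and (L2) gives $x_1\in N(u')$. Thus the new tree has the required line graph.

Laminarity needs checking only at $t$. Users meeting $\delta(t)\cup\{x_1\}$ in at least two caches are mapped to $t$. Consider two of them. If their sets $N_Y$ are equal, their intersections with $\delta(t)\cup\{x_1\}$ are nested. If these sets are disjoint, the intersections are disjoint by (L3). Otherwise the intersections are nested by (L2).
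\end{proof}

\begin{lemma}\label{lem:components}
Let $W$ be connected and $x\in W$. Apart from the two largest, the components of $H[W]-x$ contain at most $\Delta^2$ caches in total.
\end{lemma}

\begin{proof}
Suppose there are $m\ge3$ components, and choose a neighbor of $x$ in each. The induced stars on $x$ and all but one of these neighbors give determinant $\pm(m-1)$. Hence $m\le\Delta+1$.

Suppose three components each have at least $n$ caches. In each, list $n$ caches closest to $x$ in $H[W]$, in order of distance, and fix a shortest path from $x$ to each of them. For every $i\le n$, the paths to the $i$th caches of two components form an induced path. This gives $3n$ exchanges. On the $3n$ listed rows their matrix is block triangular. Up to signs, each diagonal block is the matrix used for the claw in Lemma~\ref{lem:hitting}. So $2^n\le\Delta$, and the total is at most $(\Delta-1)\log_2\Delta\le\Delta^2$.
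\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $X_0$ from Lemma~\ref{lem:hitting}, and put $a_h=4(12\Delta^3)^h-4$. We show by induction that in every connected set $W$ with $|W\cap X_0|\le h$ one can find a tame subset that omits at most $a_h$ caches. If $W\cap X_0=\emptyset$, then $W$ is tame.

Otherwise choose $x\in W\cap X_0$, and let $W_1,W_2$ be the two largest components of $H[W]-x$. By induction, $W_i$ has a tame subset omitting at most $a_{h-1}+1$ caches of $W_i\cup\{x\}$. Apply Lemmas~\ref{lem:prune} and~\ref{lem:attach} to the network restricted to $W_i\cup\{x\}$, noting that the edges of a subtree again form a tame or empty set. We obtain a tame set $Y_i\ni x$ that omits at most $5(a_{h-1}+4)\Delta^3$ caches of $W_i$, and whose tree has $x$ as a pendant edge. If the component $W_i$ does not exist, take $Y_i=\{x\}$.

Remove a leaf end of $x$ from each of the two trees, and let $x$ join the two remaining ends. There are no edges of $H$ between $W_1$ and $W_2$, and every remaining $\delta(t)$ is unchanged. Hence $Y_1\cup Y_2$ is tame. By Lemma~\ref{lem:components}, it omits at most
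\[
 10(a_{h-1}+4)\Delta^3+\Delta^2\le12(a_{h-1}+4)\Delta^3-4=a_h
\]
caches of $W$. The recursive calls are made on disjoint proper subsets, so the total time is polynomial. Finally, take $W=\Ccal$ and $h=2\Delta$, and apply Lemma~\ref{lem:prune} once more. No step uses the value of $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The connected components of $G$ are independent instances, each with exchange determinant at most $\Delta(G)$. For each, compute a layout by Theorem~\ref{thm:structure} and apply Theorem~\ref{thm:algorithm}. This gives $f(\Delta)=2^{(k+1)^{O(k)}}$ with $k=20\Delta^3(12\Delta^3)^{2\Delta}$.
\end{proof}

\section{Consequences for other parameterizations}\label{sec:consequences}

Theorem~\ref{thm:structure} has a converse. On connected networks, the exchange determinant and the least order of a layout are therefore bounded by functions of each other.

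\begin{proposition}\label{prop:converse}
If $G$ has a layout of order $k$, then $\Delta(G)\le(4k)^{k/2}$, where $0^0=1$.
\end{proposition}

\begin{proof}
Let $g=\chi_{P'}-\chi_P$ be an exchange, with weights $\alpha$ and prices $\pi$. Build the network of Section~\ref{sec:algorithm} for one content, with $R=P\cap X$ and $R'=P'\cap X$. Subtract the prices, which are affine in the variables, and merge all hubs into one node. Assignments now correspond to integer circulations, and those of $P$ and $P'$ are the only optimal ones. By \eqref{eq:concave}, their difference is a single simple cycle. This cycle contains every move arc, and it passes through the merged hub because $g\ne0$. Its two arcs there belong to hubs $h_t$ and $h_{t'}$, possibly equal. We can thus associate with $g$ an arc $tt'$ on $V(T)$ such that $\partial g=e_t-e_{t'}$, and such that $g(x)\ne0$ with $x\in X$ implies $\tau(x)\in\{t,t'\}$.

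Since unit vectors are exchanges, it suffices to bound the determinant of $C$ linearly independent exchanges. Their arcs form a connected multigraph on $V(T)$ with $|V(T)|-1+k$ arcs. Choose a spanning tree. On the rows $Y$, its columns have determinant $\pm1$. Replace each of the other $k$ columns by the signed sum along its fundamental cycle. The new columns have zero boundary, so they vanish on $Y$. Their entries on $X$ lie in $[-2,2]$, because a cycle has at most two arcs at $\tau(x)$. Hadamard's inequality bounds the remaining $k\times k$ determinant by $(2\sqrt k)^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intro}]
Let $X$ be the set of contested caches, let $T$ be a star with edge set $Y=\Ccal\setminus X$, and map every outer user to its center. Crossing users have equal sets $N_Y$, which gives (L2). For the same reason, an inner user does not cross an outer one. So an outer user that meets a cluster is adjacent to all of it. Two such users have nested or crossing neighborhoods, and in both cases their sets $N_Y$ intersect. This gives (L3), and Theorem~\ref{thm:algorithm} applies with $k=\xi$.

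For the second statement, consider one component of the forest. Take its users of degree greater than one as vertices. Let each cache join its neighbors among them, adding new leaves for missing ends. The result is a tree $T$. Map each of these users to itself, and each user of degree one to an end of its cache. This is a layout of order $0$.
\end{proof}

By Proposition~\ref{prop:converse}, these forests and all networks with laminar user neighborhoods have $\Delta=1$. An example is the network with neighborhoods $\{c_1,\dots,c_i\}$ for $1\le i\le 2n$. It has no twins and contains $K_{n,n}$, so its treewidth is unbounded.

We finish by showing that (L3) cannot be dropped from Theorem~\ref{thm:algorithm}, and that (L2) has to compare whole neighborhoods. The first part uses the subdivided star of Ganian, Mc Inerney and Tsigkari \cite[Section~5]{ganian}.

\begin{proposition}\label{prop:limits}
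Suppose an instance is given together with $(X,T,\tau)$ satisfying \textnormal{(L1)}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If \textnormal{(L2)} is required but \textnormal{(L3)} is not, \HomNC{} is NP-hard for $|X|=1$.
\item If \textnormal{(L3)} is required, and \textnormal{(L2)} is replaced by laminarity of the sets $N_Y(u)$, then \HomNC{} is W[1]-hard parameterized by $|X|$.
\end{enumerate}
In both cases this holds even if deleting $X$ leaves a network with $\Delta=1$.
\end{proposition}

\begin{proof}
In both reductions $T$ is a star, all users are mapped to its center, and the sets $N_Y(u)$ are laminar. Every listed request has $w(u)p_{u,s}=1$.

(a) Given a graph and an integer $r$, let the contents be its vertices. Let $X=\{x\}$ with $\kappa(x)=r$. For each edge, create a cache of capacity $1$ and a user adjacent to this cache and to $x$, who requests both ends of the edge. All requests can be served exactly when the graph has a vertex cover of size at most $r$.

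(b) Bin packing with positive unary item sizes $a_1,\dots,a_n$ and $k$ bins of capacity $B$ is W[1]-hard parameterized by $k$ \cite{binpacking}. Let $X=\{x_1,\dots,x_k\}$, with all capacities $B$. For each item $j$ create a content $s^j$. For each item $j$ and bin $i$, create unit-capacity caches $c^{ij}_1,\dots,c^{ij}_{2a_j}$ and contents $s^{ij}_1,\dots,s^{ij}_{2a_j-1}$, and write $s^{ij}_0=s^j$. These caches form $Y$.

Each $c^{ij}_r$ has a user of degree one who requests $s^{ij}_{r-1}$ and, if $r<2a_j$, also $s^{ij}_r$. A user $u_0$ is adjacent to all of $Y$ and requests every content. For each bin $i$, a user $u_i$ is adjacent to $x_i$ and to all caches of $Y$ with odd lower index. It requests $s^{ij}_r$ for all $j$ and all odd $r$. Each cluster $\{x_i\}$ is met by one user, so (L3) holds. The target is $|Y|$ plus the number of requests of $u_0,\dots,u_k$. It is reached exactly when these requests are all served and every cache in $Y$ holds a content requested by its own degree-one user.

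In such an allocation, each $s^j$ is stored in some $c^{ij}_1$. By induction on $r$, the only cache of $Y$ storing $s^{ij}_r$, for $r\ge1$, is then $c^{ij}_{r+1}$. So $x_i$ must hold the $a_j$ contents $s^{ij}_r$ with odd $r$, and we obtain a packing. Conversely, given a packing, use this placement whenever item $j$ is in bin $i$. For the other pairs, store $s^{ij}_r$ in $c^{ij}_r$ for $1\le r<2a_j$, and store $s^{ij}_{2a_j-1}$ also in the last cache. This reaches the target.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Fixed-parameter tractability of \HomNC{} extends from the number of caches to the exchange determinant. A connected network with bounded exchange determinant is a tree of hierarchies with boundedly many exceptional caches, and such a description can be found in polynomial time. The capacities on the tree are enforced by flow conservation, so only the exceptional caches contribute to the exponential part of the running time.

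We have not tried to optimize that part. The main question left open is whether \HomNC{} can be solved in time single exponential, or even polynomial, in $\Delta(G)$, times a polynomial in the input length.

\end{document}
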